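# Certifying Clustered Randomized Smoothing with a Single Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered $\alpha$-smoothing makes a stochastic predictor robust without merging its modes. Its certificate, due to Figueiredo et al., bounds from below the probability that the prediction stays in a union of boxes under input perturbations. The bound is a triple sum, and its existing proof assembles it through three layers of conditioning. We give a shorter, self-contained proof that (1) marks samples so that each box receives a marked sample with exactly its certified probability, (2) recognizes every term of the sum as the probability of one event, and (3) observes that these events are disjoint and each forces the prediction into a box. The assumptions and the bound are unchanged. The same argument shows that the sum is the exact success probability of an explicit predictor.

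## 1 Introduction

Predictors used in driving and robotics often have several plausible outputs for one input, such as passing an obstacle on the left or on the right. A useful robustness guarantee has to respect these alternatives. *Randomized smoothing* provides guarantees for black-box models by evaluating them on noisy copies of the input [1], but in regression the resulting outputs are usually averaged, and an average of two safe actions may be unsafe.

Figueiredo et al. [2] resolve this with *clustered $\alpha$-smoothing*, which takes a trimmed mean inside each cell of a partition and returns one of these means at random. Their main result [2, Theorem 3.1] certifies the probability that the output lies in a union of boxes. The only proof we know is theirs. It conditions on whether a cell's mean lands in its box, then on the number of samples in the cell, and then on the number in the box, and it estimates the resulting factors separately.

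We show that this decomposition can be avoided. A box generally has more probability than has been certified for it, and we discard the surplus at the outset by marking only some of the samples that fall in it. After this step there is nothing left to estimate: each term of the certificate is *equal* to the probability of an event, computed by one multinomial count.

This note contributes (i) a proof of the full theorem of [2] from that count, with the underlying Gaussian inequality also proved, and (ii) as a by-product, a predictor for which the count is exact.

## 2 Preliminaries on randomized smoothing

**Notation.** We write $[N]=\{1,\dots,N\}$ and $f_{n,k}(p)=\binom nk p^k(1-p)^{n-k}$, with $0^0=1$. The standard normal distribution function is $\Phi$, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$. Throughout, $\varepsilon\sim\mathcal N(0,\sigma^2I)$ in $\mathbb R^d$ with $\sigma>0$. A *box* is an axis-aligned hyperrectangle, that is, a product of intervals. All sets and maps are measurable. Cancelling $p^s$ gives

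$$
f_{s,j}\Big(\frac ap\Big)f_{N,s}(p)=\binom Ns\binom sj\,a^j\,(p-a)^{s-j}\,(1-p)^{N-s},\tag{1}
$$

and at $p=0$ we read the left side as the polynomial on the right.

**Definition 1 (Stochastic predictor).** A stochastic predictor $h_{\mathbf w}$ consists of maps $h_w:\mathbb R^d\to\mathcal Y\subseteq\mathbb R^q$ and a random parameter $\mathbf w$. The law of $\mathbf w$ may depend measurably on the point at which the predictor is evaluated.

**Randomized smoothing.** Gaussian certificates rest on a bound for how far the probability of an event can fall when the center of the noise moves. Cohen et al. [1] derived the sharp bound by the Neyman–Pearson argument [6], and versions for $[0,1]$-valued functions appear in [4, 8]. For regression, Rekavandi et al. [7] combined Gaussian smoothing with a trimmed mean. Their $\alpha$-smoothing is the case $M=1$ of the next definition.

**Definition 2 (Clustered $\alpha$-smoothing [2]).** Fix $N\ge1$, $\alpha\in[0,\frac12)$ and a partition $\boldsymbol{\mathcal V}=\{\mathcal V_1,\dots,\mathcal V_M\}$ of $\mathcal Y$. At an input $x$, draw $N$ independent copies $Y_1,\dots,Y_N$ of $h_{\mathbf w}(x+\varepsilon)$, and put $I_m=\{i:Y_i\in\mathcal V_m\}$. Choose a cell index $\mathbf z$, equal to $m$ with probability $|I_m|/N$, and let $s=|I_{\mathbf z}|$. In each coordinate, sort the $s$ values of $(Y_i)_{i\in I_{\mathbf z}}$, delete the $\lfloor\alpha s\rfloor$ smallest and the $\lfloor\alpha s\rfloor$ largest, and average the rest. The resulting vector is $\tilde{\mathcal H}_{N,\alpha,\boldsymbol{\mathcal V}}(x)$.

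**Remark 1 (Independence of the samples).** Each sample uses its own draw of $\mathbf w$. The notation of [2] displays a single $\mathbf w$, but the binomial laws in its proof and the sampling in its Algorithm 1 both use independent draws.

Our marking step is the classical thinning coupling for Bernoulli variables; see [5] for coupling and stochastic domination. Identity (1) already occurs in [2, proof of Lemma A.4], where it serves to bound a Lipschitz constant for the numerical evaluation of the certificate. We use it to prove the certificate itself. Working with joint rather than conditional probabilities is also a theme of [3], which concerns the different problem of certifying filtered classifiers.

## 3 Certification by Marked Samples

**Robustness Guarantees.** The result we prove is the following.

**Theorem 3.1 (Robustness certificate [2, Theorem 3.1]).** *Fix $x\in\mathbb R^d$, $r\ge0$, $\mathcal L\subseteq[M]$ and boxes $\mathcal R_l\subseteq\mathcal V_l$ for $l\in\mathcal L$, with union $\tilde{\mathcal R}$. Suppose that, for all $m\in[M]$ and $l\in\mathcal L$, numbers in $[0,1]$ are given with*

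$$
\check p_{\mathcal V_m}\le\mathbb P\big(h_{\mathbf w}(x+\varepsilon)\in\mathcal V_m\big)\le\hat p_{\mathcal V_m},
\qquad
\check p_{\mathcal R_l}\le\mathbb P\big(h_{\mathbf w}(x+\varepsilon)\in\mathcal R_l\big).
$$

*Set*

$$
\underline p_{\mathcal V_m}=\Phi\Big(\Phi^{-1}(\check p_{\mathcal V_m})-\frac r\sigma\Big),\quad
\bar p_{\mathcal V_m}=\Phi\Big(\Phi^{-1}(\hat p_{\mathcal V_m})+\frac r\sigma\Big),\quad
\underline p_{\mathcal R_l}=\Phi\Big(\Phi^{-1}(\check p_{\mathcal R_l})-\frac r\sigma\Big).
$$

*Then every $\delta$ with $\|\delta\|_2\le r$ satisfies*

$$
\mathbb P\Big(\tilde{\mathcal H}_{N,\alpha,\boldsymbol{\mathcal V}}(x+\delta)\in\tilde{\mathcal R}\Big)
\ \ge
\inf_{\substack{p_m\in[\underline p_{\mathcal V_m},\,\bar p_{\mathcal V_m}]\\ \sum_{m}p_m=1}}\ 
\sum_{l\in\mathcal L}\sum_{s=1}^N\frac sN\sum_{j=s-\lfloor\alpha s\rfloor}^{s}
f_{s,j}\Big(\frac{\underline p_{\mathcal R_l}}{p_l}\Big)f_{N,s}(p_l).\tag{2}
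$$

Appendix A.1 contains the complete proof. The idea is to read the three indices in (2) as a record of one run of the predictor: $l$ is the chosen cell, $s$ is the number of samples in it, and $j$ is the number of those that are marked. The three powers in (1) correspond to the three possibilities for a sample, namely marked in the cell, unmarked in the cell, and outside the cell. The range of $j$ says that the unmarked samples are few enough for trimming to neutralize them. Since a run has only one record, the probabilities add.

**Remark 2 (Relation with the proof in [2]).** Both proofs use the Gaussian inequality to show that the true cell probabilities are feasible in (2), and both use the same coordinate-wise property of trimmed means. They differ in the probabilistic argument between these two facts, which is the bulk of [2, Lemma A.1]. That argument needs

1. three applications of the law of total probability;
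2. the conditional law of a cell's samples given their number, to reduce to the smoother of [7];
3. separate lower bounds for the selection of a component and for its success;
4. monotonicity of binomial tails, to replace the true box probability by the certified one.

Here all four are replaced by the marking and the single equality (3). No per-region lemma is needed, and the means of the unselected cells never appear.

**Exactness of the count.** Because the terms are computed exactly, it is easy to see when they account for all successful runs. The following statement, proved in Appendix A.2, is not used for Theorem 3.1.

**Proposition 3.2.** *Let $(p_m)_{m\in[M]}$ be a probability vector and let $0\le a_l\le p_l$ for $l\in\mathcal L$. There are a predictor, a partition and boxes such that, at every input, a sample lies in $\mathcal V_m$ with probability $p_m$ and in $\mathcal R_l$ with probability $a_l$, and the smoothed prediction lies in $\tilde{\mathcal R}$ with probability exactly*

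$$
\sum_{l\in\mathcal L}\sum_{s=1}^N\frac sN\sum_{j=s-\lfloor\alpha s\rfloor}^{s}f_{s,j}\Big(\frac{a_l}{p_l}\Big)f_{N,s}(p_l).
$$

Take $r=0$ and suppose that $\check p_{\mathcal R_l}\le\check p_{\mathcal V_l}$ for all $l\in\mathcal L$. The proposition then applies to every feasible vector with $a_l=\check p_{\mathcal R_l}$. In this case (2) is therefore the best bound that depends only on $N$, $\alpha$ and the given probability bounds.

## 4 Limitations

We simplify the proof of the certificate and leave its value unchanged. As in [2], the partition must be the same at $x$ and $x+\delta$, and the certified regions are boxes because trimming acts on each coordinate separately. We do not claim that (2) is optimal for $r>0$.

The independence in Remark 1 cannot be dropped. Let $h_{\mathbf w}(x)=\mathbf w\in\{0,1\}$ with $\mathbb P(\mathbf w=0)=0.9$, and take $M=1$, $\mathcal R_1=\{0\}$, $\check p_{\mathcal R_1}=0.9$, $N=3$, $\alpha=\frac13$ and $r=0$. If all samples shared one $\mathbf w$, the left side of (2) would be $0.9$, whereas the right side is $0.972$.

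## 5 Conclusion

Once the samples are thinned to their certified probabilities, the certificate for clustered $\alpha$-smoothing is a sum of probabilities of disjoint successful events. Gaussian noise enters only through bounds for a single sample. The same count therefore applies to any other noise distribution or threat model for which such bounds are available.

## A Technical Proofs

### A.1 Proof of Theorem 3.1

The standard Gaussian inequality comes first. It is quoted without proof in [2]. We include the usual argument [1, 6] so that nothing below depends on a citation.

**Lemma A.1 (Gaussian shift).** *Let $u:\mathbb R^d\to[0,1]$ and $p\in[0,1]$ satisfy $\mathbb E\,u(\varepsilon)\ge p$. If $\|\delta\|_2\le r$, then $\mathbb E\,u(\delta+\varepsilon)\ge\Phi(\Phi^{-1}(p)-r/\sigma)$.*

*Proof.* The cases $\delta=0$ and $p=0$ are trivial, and $p=1$ follows by letting $p\uparrow1$. Otherwise, the half-space $H=\{v:\langle\delta,v\rangle\le\sigma\|\delta\|_2\Phi^{-1}(p)\}$ has

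$$
\mathbb P(\varepsilon\in H)=p,\qquad \mathbb P(\delta+\varepsilon\in H)=\Phi\big(\Phi^{-1}(p)-\|\delta\|_2/\sigma\big)\ge\Phi\big(\Phi^{-1}(p)-r/\sigma\big).
$$

The density of $\delta+\varepsilon$ divided by that of $\varepsilon$ is $\Lambda(v)=\exp\big((2\langle\delta,v\rangle-\|\delta\|_2^2)/(2\sigma^2)\big)$. Let $\lambda>0$ be its value on the boundary of $H$. Both $u-\mathbf 1_H$ and $\Lambda-\lambda$ are nonpositive on $H$ and nonnegative off $H$, so their product is nonnegative. Hence

$$
\mathbb E\,u(\delta+\varepsilon)-\mathbb P(\delta+\varepsilon\in H)
=\mathbb E\big[(u-\mathbf 1_H)(\varepsilon)\,\Lambda(\varepsilon)\big]
\ge\lambda\big(\mathbb E\,u(\varepsilon)-p\big)\ge0.\qquad\blacksquare
$$

*Proof of Theorem 3.1.* Let $Y_1,\dots,Y_N$ be the samples at $x+\delta$, and write $p_m=\mathbb P(Y_1\in\mathcal V_m)$ and $a_l=\underline p_{\mathcal R_l}$. Apply Lemma A.1 to $u(v)=\mathbb P(h_{\mathbf w}(x+v)\in A)$ for $A=\mathcal V_m$, $\mathcal Y\setminus\mathcal V_m$ and $\mathcal R_l$. Since $\Phi(-t)=1-\Phi(t)$, this gives $\underline p_{\mathcal V_m}\le p_m\le\bar p_{\mathcal V_m}$ and $a_l\le\mathbb P(Y_1\in\mathcal R_l)$. As the $p_m$ sum to one, they are feasible in (2).

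Using independent coins that the predictor does not see, *mark* each sample that falls in a box $\mathcal R_l$ with probability $a_l/\mathbb P(Y_1\in\mathcal R_l)$, where $0/0=0$. For $l\in\mathcal L$, $s\in[N]$ and $s-\lfloor\alpha s\rfloor\le j\le s$, consider the pairwise disjoint events

$$
E_{l,s,j}=\{\mathbf z=l,\ \text{ exactly $s$ samples lie in }\mathcal V_l,\ \text{ exactly $j$ of these are marked}\}.
$$

Each sample is, independently of the others, marked in $\mathcal V_l$, unmarked in $\mathcal V_l$, or outside $\mathcal V_l$, with probabilities $a_l$, $p_l-a_l$ and $1-p_l$. Whatever the marks, a cell holding $s$ samples is chosen with probability $s/N$. Therefore, by (1),

$$
\mathbb P(E_{l,s,j})=\frac sN\binom Ns\binom sj a_l^{\,j}(p_l-a_l)^{s-j}(1-p_l)^{N-s}
=\frac sN\,f_{s,j}\Big(\frac{a_l}{p_l}\Big)f_{N,s}(p_l).\tag{3}
$$

On $E_{l,s,j}$, at most $s-j\le\lfloor\alpha s\rfloor$ samples of the chosen cell lie outside $\mathcal R_l$. In each coordinate, trimming thus deletes all values below and all values above the corresponding interval of $\mathcal R_l$. The remaining values have their average in that interval, so the output lies in $\mathcal R_l\subseteq\tilde{\mathcal R}$. Summing (3) over $(l,s,j)$ bounds the left side of (2) from below by the objective at the feasible vector $(p_m)$, and hence by the infimum. $\blacksquare$

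### A.2 Proof of Proposition 3.2

*Proof.* Put $a_m=0$ for $m\notin\mathcal L$. Take $\mathcal Y=[M]\times[0,1]$, $\mathcal V_m=\{m\}\times[0,1]$ and $\mathcal R_l=\{(l,0)\}$. Let $h_{\mathbf w}(x)=\mathbf w$, where $\mathbf w$ equals $(m,0)$ with probability $a_m$ and $(m,1)$ with probability $p_m-a_m$. Mark exactly the samples with second coordinate $0$. As above, the events $E_{l,s,j}$ are disjoint, satisfy (3), and force the output into $\tilde{\mathcal R}$.

Suppose that none of them occurs. The first coordinate of the output is $\mathbf z$, so the output misses $\tilde{\mathcal R}$ if $\mathbf z\notin\mathcal L$. If $\mathbf z\in\mathcal L$, then more than $\lfloor\alpha s\rfloor$ of the $s$ samples in the chosen cell have second coordinate $1$. The value of rank $s-\lfloor\alpha s\rfloor$ in that coordinate is then $1$, and it survives trimming because $\alpha<\frac12$. The output has a positive second coordinate and again misses $\tilde{\mathcal R}$. The success probability is therefore exactly the sum of the terms (3). $\blacksquare$
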